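# Teaching Learners of Unknown Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the teaching model of Angluin and Kriķis, the learner and the teacher each have oracle access to a programming system of their own, called a function box. The main theorem for this model says that every partial recursive function can be taught if the teacher knows a recursive bound on how much slower the learner's box is. We show that this knowledge is needed for only finitely many of the teacher's programs. One fixed learner and one fixed teacher succeed on all but finitely many programs, for every teacher's box and every acceptable learner's box, however slow. The learner is box-and-teacher-proof. If that property is not required, a single message of arbitrarily slowly growing length is enough.

We also characterize the classes of boxes that can be taught with finitely many exceptions, and show that the exceptions can be neither eliminated nor bounded in number independently of the box.

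**Keywords:** inductive inference, teacher, function box, acceptable programming system, complexity bound, amalgamation

## 1. Introduction

This paper concerns a teacher who does not know how slow its learner is. We use the model of Angluin and Kriķis (2003). The teacher holds a program for a target function in one programming system, and the learner must find a program for it in another. Each agent sees its own system only as a black box.

Angluin and Kriķis proved that running times give enough guidance. Their teacher times its program on each example, enlarges the result by a recursive function $b$, and passes it to the learner, who discards programs that take longer. Every partial recursive function is learned in this way, provided that $b$ bounds the difference in speed between the boxes. The function $b$ is built into the teacher, and a learner with a sufficiently slow box fails even on every constant function. They also proved that no pair of agents succeeds on all targets with all acceptable boxes.

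We show that a teacher can dispense with any advance knowledge of $b$ and lose only finitely many of its programs. Two observations lead to this result.

- A proposed bound can be subjected to an infinite series of tests. For each $n$, one can determine in the limit the first proposal that passes the first $n$ tests. When $n$ is large enough, this proposal is correct for all targets at once.
- The teacher holds a number that is large enough in all but finitely many cases, namely the index of its program.

The same number has a second use. Once it exceeds the index of a Turing machine that computes the learner's box, the teacher can reconstruct that box from finitely many questions. This lets the learner keep the safety property of the original theorem.

Several of our tools come from earlier work. Searching under a complexity bound is the method of Blum and Blum (1975). Freivalds and Wiehagen (1979) showed that an upper bound on an index suffices to identify any recursive function, by amalgamating the programs below the bound; Brattka (2023) gives a recent treatment. Freivalds and Zeugmann (2011) showed that such a bound can be conveyed by very short advice. These results on index bounds concern a known programming system, in which the learner can write the amalgamated program. Our treatment of the tests is an instance of iterated limiting recursion (Schubert, 1974).

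Among other related results, Papazov and Flammarion (2025) learn computable functions from time bounds, assuming a given computable family of simulation overheads. Jain and Stephan (2010) study limiting translations into a fixed hypothesis space. Goldreich, Juba, and Sudan (2012) overcome the lack of a common language by enumerating interpretations, given a way to sense progress. Dasgupta, Hsu, Poulis, and Zhu (2019) count the examples needed to teach a learner whose hypothesis class is unknown. We know of no earlier result that removes the known speed bound from the function box model.

## 2. Preliminaries

Let $\mathbf N$ be the set of natural numbers. We fix a recursive pairing bijection $\langle\cdot,\cdot\rangle$ with first projection $\pi_1$, and use it to code tuples. For partial functions, $h\supseteq f$ means that $h$ extends $f$. "Almost all" means "all but finitely many," and the maximum of the empty set is $0$.

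Let $t_0,t_1,\dots$ be the functions computed by the standard listing of Turing machines, and let $\Phi_i(x)$ be the number of steps taken by machine $i$ on input $x$. Adding unreachable states gives a total recursive function $\mathrm{pad}$ with $\mathrm{pad}(i)>i$, $t_{\mathrm{pad}(i)}=t_i$, and $\Phi_{\mathrm{pad}(i)}=\Phi_i$. For each $k$, let $i_k$ be an index, computed from $k$, of the constant function with value $k$.

The *amalgam* $A_D$ of a finite set $D$ of indices is computed by running the machines in $D$ in parallel and returning the first value obtained. An index for $A_D$ can be computed from $D$.

The definitions in the rest of this section are those of Angluin and Kriķis (2003), except for the terms "lesson" and "teaches program $i$."

### 2.1. Function boxes

A *function box* is a total recursive function $g(j,x,s)$ with values in $\mathbf N\cup\{?\}$. Its *measure* $G_j(x)$ is the least $s$ with $g(j,x,s)\ne{?}$, and $g_j(x)$ is the value at that $s$. Both are undefined if there is no such $s$. We write $g'_i$ and $G'_i$ for the functions and measures of a box $g'$. The Turing machine box $t$ has $t(i,x,s)=t_i(x)$ if $\Phi_i(x)\le s$, and $t(i,x,s)={?}$ otherwise.

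A box $g$ is *universal* if the functions $g_j$ include all partial recursive functions. It is *acceptable* if there is a total recursive $r$ with $g_{r(i)}=t_i$ for all $i$. This is equivalent to the definition by composition functions (Machtey & Young, 1978). By the s-m-n theorem, every box translates recursively into $t$, and hence into every acceptable box.

For a total recursive function $b$, the box $g$ is *$b$-related* to $g'$ if for each $i$ there is a $j$ such that $g_j\supseteq g'_i$ and
$$G_j(x)\le b(x,G'_i(x))\tag{1}$$
for almost all $x\in\mathrm{Dom}(g'_i)$.

### 2.2. Learners and teachers

A learner $L(g)$ and a teacher $T(g')$ are Turing machines with oracles $g$ and $g'$. They take turns sending messages, beginning with the learner, and each is suspended while the other computes. Both can read a *presentation* $I$ of a partial recursive target $f$. This is an infinite sequence that lists exactly the graph of $f$, in any order, with repetitions and pause symbols allowed. We write $I[k]$ for the set of pairs among its first $k$ entries.

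The teacher is also given an index $i$ with $g'_i\supseteq f$. We call the resulting computation a *lesson with program $i$*.

The learner writes a sequence of guesses. A sequence *converges* to $j$ if it is finite and ends with $j$, or is infinite and almost always equal to $j$. Convergence is *correct* if $g_j\supseteq f$. A lesson *succeeds* if the guesses converge correctly, and otherwise it *fails*.

We say that $T(g')$ *teaches program $i$* to $L(g)$ if every lesson with program $i$ succeeds. We say that $L(g)$ *learns $f$ from* $T(g')$ if some $g'_i$ extends $f$ and every lesson with target $f$ succeeds.

The pair $L$, $T(g')$ is *box-proof* if no lesson converges incorrectly, whatever the learner's box. A learner is *box-and-teacher-proof* if it never converges incorrectly, for any box, target, and presentation, when an arbitrary infinite sequence of messages takes the place of the teacher. The second definition does not cover a teacher that computes forever without replying. We return to this distinction in Section 7.

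### 2.3. Known results

The following are Theorem 2 and Corollary 1 of Angluin and Kriķis (2003). We state them for comparison; our proofs do not depend on them.

**Theorem A.** *There are a box-and-teacher-proof learner $L^*$ and, for each total recursive $b$, a teacher $T_b^*$ with the following property. If $g'$ is universal and $g$ is $b$-related to $g'$, then $L^*(g)$ learns every partial recursive function from $T_b^*(g')$.*

**Theorem B.** *For any $L$, $T$, and $g'$, there is an acceptable $g$ such that $L(g)$ does not learn the constant zero function from $T(g')$.*

## 3. Finding a bound

The definition of $b$-relatedness limits neither the size of $j$ nor the number of violations of (1). To test a proposed $b$, we need a limit on both.

### 3.1. Costs and estimators

Fix $g$ and $g'$, and let $b$ be total recursive. The *cost* $w_b(i)$ is the least $q$ such that, for some $j\le q$, we have $g_j\supseteq g'_i$ and (1) fails for at most $q$ points of $\mathrm{Dom}(g'_i)$. If there is no such $q$, the cost is infinite. Thus $g$ is $b$-related to $g'$ exactly when all costs are finite.

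An *estimator* is a machine $P$ with oracles $g$ and $g'$ that, on input $i$, writes a sequence of numbers. If the sequence converges, we denote its limit by $P(i)$. The estimator *covers* $(g,g')$ if there is a total recursive $b$ such that

1. $g$ is $b$-related to $g'$, and
2. for almost all $i$, $P(i)$ is defined and $w_b(i)\le P(i)$.

An estimator is not asked to produce $b$. Indeed, the most useful one ignores its oracles. Let $P_0$ on input $i$ write $0$, run machines $0,\dots,i$ on input $i$, and write the largest value so far whenever one halts. Then $P_0(i)$ is defined for every $i$.

**Lemma 1.** *Suppose that, for some total recursive $b$, the cost $w_b$ is bounded by a total recursive function. Then $P_0$ covers $(g,g')$. This hypothesis holds for every $g'$ if $g$ is acceptable.*

**Proof:** If $t_e$ is total and bounds $w_b$, then all costs are finite, and $w_b(i)\le t_e(i)\le P_0(i)$ for $i\ge e$.

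The second assertion follows from the recursive relatedness argument of Blum (1967). Take a total recursive $r$ with $g_{r(i)}=g'_i$, and put
$$b(x,s)=\max\{G_{r(i)}(x): i\le x \text{ and } G'_i(x)=s\}.$$
The condition $G'_i(x)=s$ is decidable and implies that $G_{r(i)}(x)$ is defined, so $b$ is total recursive. For $j=r(i)$, inequality (1) can fail only when $x<i$. Hence $w_b(i)\le\max(i,r(i))$. $\square$

### 3.2. Testing candidates

Let $M$ be an oracle machine. For given oracles, call $v$ *valid* if $M$ halts on $(v,m)$ for every $m$. Define $B(n,z)$ to be the least $v\le z$ such that $M$ halts within $z$ steps on $(v,m)$ for each $m\le n$, or $0$ if there is none. Then $B$ is total and is computed from the oracles by a single machine.

**Lemma 2.** *If $v^*$ is the least valid number, then $\lim_z B(n,z)=v^*$ for almost all $n$.*

**Proof:** For each $v<v^*$, choose $m_v$ such that $M$ does not halt on $(v,m_v)$. Suppose $n$ is at least all these numbers. Then no $v<v^*$ qualifies at any $z$, whereas $v^*$ qualifies at every sufficiently large $z$. $\square$

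**Lemma 3.** *For each estimator $P$ there is an oracle machine that computes a total function $U(n,z)$ from $g$ and $g'$, with the following property. If $P$ covers $(g,g')$, there are $n_1$ and $u$ such that*

1. *$\lim_z U(n,z)=u$ for every $n\ge n_1$;*
2. *$t_u$ is total;*
3. *$w_{t_u}(i)$ is finite whenever $P(i)$ is defined.*

**Proof:** Call $\langle u,d\rangle$ *good* if $t_u$ is total and $w_{t_u}(i)\le P(i)+d$ whenever $P(i)$ is defined. If $P$ covers $(g,g')$ by means of $b$, then a good pair exists. Take $u$ to be an index of $b$, and $d$ to be the largest cost among the finitely many exceptions to the second covering condition.

We show that the good pairs are the valid numbers of a machine depending only on $P$. Let
$$X_{i,m}=\{x\le m:G'_i(x)\le m\}.$$
Let $W(u,i,q,m)$ assert that there is a $j\le q$ such that

- for every $x\in X_{i,m}$, $g_j(x)=g'_i(x)$ and $t_u(x,G'_i(x))$ is defined; and
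- $G_j(x)>t_u(x,G'_i(x))$ for at most $q$ elements of $X_{i,m}$.

The finite set $X_{i,m}$ can be computed from $g'$. Hence $W$ is recursively enumerable in the oracles, uniformly.

For total $t_u$, we have $w_{t_u}(i)\le q$ if and only if $W(u,i,q,m)$ holds for all $m$. The forward implication is immediate. Conversely, some one $j\le q$ must serve for infinitely many $m$. The sets $X_{i,m}$ increase to $\mathrm{Dom}(g'_i)$, so this $j$ witnesses $w_{t_u}(i)\le q$.

It follows that $\langle u,d\rangle$ is good if and only if, for all $i,q,s,m$, the value $t_u(m)$ is defined and at least one of the following holds.

- The number $q$ is not the last output of $P$ on input $i$ during its first $s$ steps.
- On input $i$, $P$ writes a number other than $q$ after step $s$.
- $W(u,i,q+d,m)$.

Indeed, $P(i)=q$ exactly when the first two alternatives are both false for some $s$.

For fixed $u,d,i,q,s,m$, this condition is recursively enumerable in the oracles, uniformly. Let $M$ halt on $(\langle u,d\rangle,\langle i,q,s,m\rangle)$ exactly when it holds. Apply Lemma 2 and put $U(n,z)=\pi_1(B(n,z))$. $\square$

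## 4. Learning under an unknown complexity bound

We can now state the main result. Part (a) retains Theorem A. Part (b) uses the same learner and requires no bound to be known.

**Theorem 1.** *There is a box-and-teacher-proof learner $L^\dagger$ with the following properties.*

*(a) For each total recursive $b$ there is a teacher that teaches every program of $g'$ to $L^\dagger(g)$ whenever $g$ is $b$-related to $g'$.*

*(b) There is a recursive sequence of teachers $T_0^\dagger,T_1^\dagger,\dots$ such that, for every box $g'$ and every acceptable box $g$, there is an $n_0$ for which*
$$T_c^\dagger(g')\text{ teaches program }i\text{ to }L^\dagger(g)\quad\text{whenever }\max(c,i)\ge n_0.$$
*More generally, this holds for all $g$ and $g'$ such that, for some total recursive $b$, the cost $w_b$ is bounded by a total recursive function.*

In particular, the single teacher $T_0^\dagger$ teaches almost all of its programs to every learner $L^\dagger(g)$ with an acceptable box. The threshold $n_0$ depends on the boxes, but not on the target or its presentation.

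### 4.1. The learner

The learner, a variant of $L^*$, is shown in figure 1. It recognizes two kinds of reply. A *bound* is a number $z$, and a *question* is a triple $a=(j,x,s)$. We say that $j$ *fits $I[k]$ within $z$* if $G_j(x)\le z$ and $g_j(x)=y$ for all $(x,y)\in I[k]$. This is decidable with oracle $g$.

```
p = 0
For k = 0, 1, 2, ...                               /* round k */
    Send k, together with g(a) if the last reply was a question a
    Read the reply
    If it is a bound z, and π1(p) fits I[k] within max(k, z)
        Guess π1(p)
    Else
        Guess 0, then guess 1
        p = p + 1
```

*Figure 1.* The learner $L^\dagger$.

**Lemma 4.** *The learner $L^\dagger$ is box-and-teacher-proof. Moreover, a lesson with program $i$ succeeds if the teacher replies in every round and there is a total recursive $b$ such that $w_b(i)$ is finite and, for almost all $k$, the reply in round $k$ is a bound*
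$$z_k\ge\max\{b(x,G'_i(x)):(x,y)\in I[k]\}.\tag{2}$$

**Proof:** If every message receives a reply, every round is completed. Suppose the guesses converge to $j$. Then the Else branch is taken only finitely often, so $j$ passes the test in almost all rounds. Every pair in the graph of $f$ belongs to $I[k]$ for almost all $k$. Hence $g_j\supseteq f$, which proves the first assertion.

For the second, let $j$ witness that $w_b(i)$ is finite. Let $m$ be the largest value of $G_j(x)$ at the finitely many points where (1) fails. In every sufficiently late round $k\ge m$, the reply is a bound $z_k$ and $j$ fits $I[k]$ within $\max(k,z_k)$.

If $p$ increased infinitely often, it would reach a value with $\pi_1(p)=j$ during these late rounds. It would then never increase again, a contradiction. So $p$ is eventually constant and the guesses converge. By the first assertion, they converge correctly. $\square$

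### 4.2. The teacher

The teacher would like to evaluate the function $U$ of Lemma 3, which may consult infinitely many entries of $g$ as $z$ grows. It cannot ask for all of them, because each question causes a mind change. Instead, it simulates $g$ by an amalgam.

Code the arguments and values of boxes bijectively by natural numbers, so that $g=t_e$ for some $e$. A *conflict* in a finite set $D$ is a triple $(e,e',a)$ with $e,e'\in D$ such that $t_e(a)$ and $t_{e'}(a)$ are defined and different. Fix a search procedure that, given $D$, finds a conflict if one exists and otherwise runs forever.

For an estimator $P$, take $U$ from Lemma 3. The teacher $T_{P,c}$ is shown in figure 2.

```
n = max(c, i);  D = {0, ..., n}
In round k:
    If the last reply was the question a from a conflict (e, e', a)
        Delete from D each of e, e' whose value at a differs from g(a)
    Run the conflict search on D for k steps
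    If it has not finished, continue it in parallel with this search,
    until one of the two finishes:
        For z = k, k+1, ...                        /* bound search */
            Compute u = U(n, z), using the amalgam A_D in place of g
            If, for every (x, y) in I[k], machine u on input (x, G'_i(x))
               halts within z steps with a value at most z
                Finish with z
    If a conflict (e, e', a) was found, reply with the question a
    Else reply with the bound z
```

*Figure 2.* The teacher $T_{P,c}$ in a lesson with program $i$.

**Lemma 5.** *If $P$ covers $(g,g')$, there is an $n_0$ such that $T_{P,c}(g')$ teaches program $i$ to $L^\dagger(g)$ whenever $\max(c,i)\ge n_0$ and $P(i)$ is defined.*

**Proof:** Take $n_1$ and $u$ from Lemma 3. Let $e_0$ be an index of $g$, and put $n_0=\max(n_1,e_0)$. Consider a lesson with $n=\max(c,i)\ge n_0$ and $P(i)$ defined. The values $G'_i(x)$ needed by the teacher all exist, because $g'_i$ extends the target.

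The index $e_0$ belongs to $D$ initially and is never deleted. Each question leads to a deletion, so at most $n$ questions are asked. Whenever $D$ has no conflict, every member agrees with $t_{e_0}=g$ wherever it is defined, and therefore $A_D=g$.

The teacher replies in every round. If $D$ has a conflict, the conflict search finishes unless the bound search does so first. If $D$ has none, the bound search evaluates $U$ with the true oracles. Then $U(n,z)=u$ for almost all $z$. Since $t_u$ is total and $I[k]$ is finite, the bound search finishes.

The set $D$ eventually reaches a final value. This value has no conflict, since otherwise the initial $k$ steps of the conflict search would find one in a sufficiently late round. Thus almost all replies are bounds computed with $A_D=g$.

For sufficiently large $k$, we have $U(n,z)=u$ for every $z\ge k$, so the reply satisfies (2) with $b=t_u$. Since $P(i)$ is defined, $w_{t_u}(i)$ is finite. The lesson succeeds by Lemma 4. $\square$

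**Proof of Theorem 1:** The learner is box-and-teacher-proof by Lemma 4. For (a), let the teacher reply in round $k$ with the right side of (2), and apply Lemma 4. For (b), put $T_c^\dagger=T_{P_0,c}$. The estimator $P_0$ converges on every input and covers $(g,g')$ by Lemma 1, so Lemma 5 applies. $\square$

**Corollary 1.** *Let $g'$ be universal and $g$ acceptable.*

1. *$L^\dagger(g)$ learns from $T_0^\dagger(g')$ every partial recursive function, except possibly restrictions of finitely many functions. In particular, it learns almost all total recursive functions.*
2. *For almost all $c$, $L^\dagger(g)$ learns every partial recursive function from $T_c^\dagger(g')$.*

**Proof:** A target not learned from $T_0^\dagger(g')$ must be extended by some $g'_i$ with $i<n_0$. If the target is total, it equals this $g'_i$. For the second assertion, take $c\ge n_0$. $\square$

Neither conclusion holds for the teachers of Theorem A. Given any uniformly recursive sequence of total functions $b_0,b_1,\dots$, put
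$$H(x)=x+1+\max\{b_c(x,\Phi_{i_k}(x)):c,k\le x\}.$$
Let $g$ be an acceptable box with $g_j=t_j$ and $G_j=\Phi_j+H$. When taught the constant function $k$ by $T_{b_c}^*(t)$ with program $i_k$, the learner $L^*$ retains a guess $j$ forever only if, for some $m$,
$$G_j(x)\le\max\bigl(m,b_c(x,\Phi_{i_k}(x))\bigr)\quad\text{for all }x.$$
This inequality is false for $x\ge\max(c,k,m)$. So $L^*(g)$ learns no constant function from any teacher in the sequence.

## 5. Which classes of boxes can be taught?

Angluin and Kriķis (2003, Theorem 3) obtained a partial converse of Theorem A for box-proof pairs and primitive recursive learner's boxes. When finitely many exceptions are allowed, there is an exact characterization with neither restriction. Its necessity direction adapts their simulation argument.

**Theorem 2.** *Let $\mathcal C$ be any class of pairs $(g,g')$ of function boxes in which $g$ is universal. The following are equivalent.*

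*(i) There are $L$ and $T$ such that, for each $(g,g')\in\mathcal C$, $T(g')$ teaches almost all programs to $L(g)$.*

*(ii) Some estimator covers every pair in $\mathcal C$.*

*(iii) Statement (i) holds with $L=L^\dagger$.*

**Proof:** Lemma 5 with $c=0$ shows that (ii) implies (iii), and (iii) implies (i). Assume (i).

On input $i$, the estimator $P$ simulates a lesson of $L(g)$ and $T(g')$ with program $i$ and target $g'_i$. Entry $\langle x,s\rangle$ of the presentation is $(x,g'_i(x))$ if $G'_i(x)\le s$, and a pause otherwise. Whenever the learner, at step $z$ of the lesson, writes a guess $j$ that is its first or differs from the preceding one, $P$ writes $\max(i,j,z)$.

Fix $(g,g')\in\mathcal C$, and choose $N$ such that all programs $i\ge N$ are taught. For $i\ge N$, let $r(i,z)$ be the latest guess after $z$ steps of this lesson, or $0$ if there is none. Let $j_i$ be the final guess, and let $z_i$ be the last step of the lesson that causes $P$ to write. Then $P(i)=\max(i,j_i,z_i)$.

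For $i<N$, use the universality of $g$ to choose $j_i$ with $g_{j_i}=g'_i$. Put $r(i,z)=j_i$ for all $z$, and $z_i=0$.

The function $r$ is total recursive. For every $i$, we have $g_{j_i}\supseteq g'_i$ and $r(i,z)=j_i$ for $z\ge z_i$. Consequently, for each $x\in\mathrm{Dom}(g'_i)$, a search finds a least $z\ge x$ with $G_{r(i,z)}(x)\le z$. Call it $\zeta(i,x)$. Then
$$b(x,s)=\max\{\zeta(i,x):i\le x\text{ and }G'_i(x)=s\}$$
is total recursive.

Suppose $x\in\mathrm{Dom}(g'_i)$ and $x\ge\max(i,z_i)$. Then $r(i,\zeta(i,x))=j_i$, and so
$$G_{j_i}(x)\le\zeta(i,x)\le b(x,G'_i(x)).$$
Hence $w_b(i)\le\max(i,j_i,z_i)$ for all $i$. Thus $g$ is $b$-related to $g'$, and $w_b(i)\le P(i)$ for $i\ge N$. This proves (ii). $\square$

For these classes, the one learner $L^\dagger$ is therefore as powerful as any other, up to finitely many programs for each pair of boxes. Its teacher needs to send only time bounds and finitely many questions.

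## 6. Teaching with one message

The teachers above keep talking forever. If we give up the safety of the learner, almost no communication is needed.

Let $\lambda$ be any nondecreasing, unbounded, total recursive function. The teacher $T_\lambda$, given program $i$, replies with $\lambda(i)$. It never consults its box or the examples. When $\lambda$ is the identity, this is the teacher that Angluin and Kriķis use to illustrate "outright coding."

**Theorem 3.** *There is a learner $L_\lambda$, which requests only one message, such that for every box $g'$ and every acceptable box $g$, $T_\lambda(g')$ teaches almost all programs to $L_\lambda(g)$.*

**Proof:** Let $M$, with oracle $g$, halt on $(v,\langle e,x,s\rangle)$ exactly when $t_v(e)$ is defined and either $t(e,x,s)={?}$ or $g_{t_v(e)}(x)=t(e,x,s)$. Then $v$ is valid exactly when $t_v$ is total and $g_{t_v(e)}\supseteq t_e$ for every $e$. A valid number exists because $g$ is acceptable. Let $B$ be the corresponding function from Section 3.2.

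Fix a total recursive $\sigma$ with $t_{\sigma(e,l)}(x)=t_e(l,x)$. On receiving $\lambda(i)$, the learner finds the least $n$ with $\lambda(n)>\lambda(i)$. Thus $n>i$. It forms the set
$$F=\{\sigma(e,l):e,l\le n\}.$$

At stage $z$, let $F_z$ consist of those $e\in F$ for which there is no $(x,y)\in I[z]$ with $\Phi_e(x)\le z$ and $t_e(x)\ne y$. The learner computes from $F_z$ an index $a_z$ of its amalgam. It runs machine $B(n,z)$ on input $a_z$ for $z$ steps, and guesses the result if there is one.

Let $e'$ be an index of the partial recursive function $(l,x)\mapsto g'_l(x)$. For almost all $i$, we have $n\ge e'$ and, by Lemma 2, $B(n,z)$ converges to a valid number $v$. These conditions do not involve the target or its presentation. Consider any lesson with such an $i$.

The sets $F_z$ decrease to a final set $F_\infty$, so $a_z$ is eventually a fixed index $a$. No member of $F_\infty$ contradicts $f$. Moreover, $F_\infty$ contains $\sigma(e',i)$, which computes $g'_i\supseteq f$. On each $x\in\mathrm{Dom}(f)$, therefore, some member halts, and every member that halts returns $f(x)$. Hence $t_a\supseteq f$.

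The guesses converge to $t_v(a)$, and $g_{t_v(a)}\supseteq t_a\supseteq f$. $\square$

The recovery of $a$ from short advice follows Freivalds and Wiehagen (1979) and Freivalds and Zeugmann (2011). The additional step is that the same advice yields a translation into the unknown box.

The message length can grow more slowly than any prescribed unbounded nondecreasing recursive function. It cannot be bounded, even for $g=g'=t$. A learner that receives one of finitely many messages amounts to finitely many inductive inference machines, and finitely many more would cover the exceptional targets. But no finite collection of such machines identifies, among them, all total recursive functions (Smith, 1982).

## 7. Can we ask for more?

Theorem 1(b) has three limitations. It allows exceptional programs. Its teachers may fail to reply in lessons outside the guarantee, leaving the learner with a wrong last guess. It also assumes something about $w_b$ beyond finiteness. We now show that none of these limitations can be removed.

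Give the teacher the box $t$. Let $R_k$ be the lesson with program $i_k$ and presentation $(0,k),(1,k),\dots$. The following theorem is proved in the Appendix.

**Theorem 4.** *Let $L$ be any learner and $T$ any teacher.*

*(a) For each $m$, there is an acceptable learner's box for which $R_0,\dots,R_m$ all fail.*

*(b) There is an acceptable learner's box for which either no $R_k$ converges or some $R_k$ converges incorrectly.*

*(c) There is a universal learner's box for which infinitely many $R_k$ fail, and which is either acceptable or $b$-related to $t$ for $b(x,s)=s$.*

By (a), the number of exceptions cannot be bounded independently of the box. Parts (b) and (c) give the following corollaries.

**Corollary 2.** *Suppose that $L$ and $T(t)$ are box-proof, or that $L$ is box-and-teacher-proof and $T(t)$ always replies. Then, for some acceptable $g$, $L(g)$ learns no constant function from $T(t)$.*

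**Proof:** Either hypothesis excludes incorrect convergence, so the first alternative of Theorem 4(b) holds. $\square$

**Corollary 3.** *No pair of agents teaches almost all programs of $t$ for every universal learner's box that is $b$-related to $t$ for some total recursive $b$.*

**Proof:** By Lemma 1, the box of Theorem 4(c) is of this kind in either case. $\square$

Theorem 4(c) also shows that the two parts of Theorem 1 require different teachers, even when $b(x,s)=s$.

## 8. Discussion

Theorems A and B might suggest that teaching across different programming systems depends on advance knowledge of their relative speed. Theorem 1 shows that, for an acceptable learner's box, this dependence is confined to finitely many programs. Theorem 2 identifies what is needed in general: an estimate, in the limit, of how far the learner must search and how many slow inputs it must tolerate. The speed bound itself can then be found.

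Theorem 3 bears on the purpose of the model, which was to keep the transmission of a program from settling the teaching problem. Transmitting the index turns out to suffice for almost all programs. The learner, however, uses the index only as an indication of size.

We have given no useful estimate of the threshold $n_0$. It would be interesting to find natural classes of boxes for which it is small. Lemma 5 also relies on the learner's box being recursive, and we do not know what a box-and-teacher-proof learner can achieve without that assumption and without a known bound.

## Appendix

We prove Theorem 4. The device of withholding the values of the learner's current guess comes from the proof of Theorem 4 of Angluin and Kriķis (2003). Here infinitely many lessons run together, and a selection rule decides which of them to obstruct.

We construct $g$ in stages $n=0,1,\dots$. Before stage $n$, the defined entries are those with $\max(j,x,s)<n$. Stage $n$ has four steps.

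1. For each $k\le n$, simulate one more step of $R_k$, unless that step queries an undefined entry of $g$. A lesson that has halted takes idle steps.
2. Call $R_k$ *unsettled* at this stage if $k=n$, if it has no guess yet, or if it has just made its first guess or changed its guess. For $k\le n$, let $\tau_n(k)$ be the latest stage at which $R_k$ was unsettled.
3. Select a set $E_n\subseteq\{0,\dots,n\}$ by one of the recursive rules below. Call $j$ *blocked* at stage $n$ if, for some $k\in E_n$, $j$ is the latest guess of $R_k$ and $t(j,0,n)=k$.
4. For all triples with $\max(j,x,s)=n$, put $g(j,x,s)={?}$ if $j$ is blocked, and $g(j,x,s)=t(j,x,s)$ otherwise.

This defines a total recursive $g$. Every postponed query is eventually answered, so the simulations are the true lessons with box $g$.

The number $\tau_n(k)$ is at least $k$ and is nondecreasing in $n$. Its limit $\tau(k)$ is finite exactly when $R_k$ converges.

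Call $j$ *dead* if it is blocked at almost all stages, and call $k$ *permanent* if $k\in E_n$ for almost all $n$. Four facts hold for every selection rule.

**Fact 1.** *Always $g_j\subseteq t_j$. If $j$ is dead, $g_j$ has finite domain; otherwise $g_j=t_j$. If $j$ is blocked only finitely often, then $G_j(x)=\Phi_j(x)$ for almost all $x\in\mathrm{Dom}(t_j)$.*

Every entry of $g$ is either $?$ or the corresponding entry of $t$, which gives the inclusion. All entries for an input $x$ are defined at stages $n\ge x$. For large $x$, they are therefore all $?$ if $j$ is dead, and they all agree with $t$ if $j$ is blocked only finitely often. Finally, suppose $j$ is not dead and $t_j(x)$ is defined. Then $j$ is unblocked at some stage $n\ge\max(j,x,\Phi_j(x))$, and $g(j,x,n)=t_j(x)$.

**Fact 2.** *If $j$ is dead, then $k=t_j(0)$ is defined and permanent, and $R_k$ converges to $j$.*

This holds because only the lesson numbered $t_j(0)$ can block $j$.

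**Fact 3.** *If $k$ is permanent, then $R_k$ fails.*

Suppose $R_k$ converges to $j$. If $t_j(0)=k$, then $j$ is dead and $g_j$ has finite domain. Otherwise, $g_j(0)$ is undefined or differs from $k$. In neither case is $g_j$ the constant function $k$.

**Fact 4.** *If only finitely many indices are dead, then $g$ is acceptable.*

Choose $N$ above all dead indices. Applying $\mathrm{pad}$ to $i$ a total of $N$ times gives an index $j\ge N$ with $g_j=t_j=t_i$. This is a recursive translation.

*Proof of (a).* Take $E_n=\{0,\dots,\min(m,n)\}$. The permanent numbers are $0,\dots,m$, and their lessons fail by Fact 3. By Fact 2, at most $m+1$ indices are dead. So $g$ is acceptable.

*Proof of (b).* Let $E_n$ consist of the one $k\le n$ for which $(\tau_n(k),k)$ is lexicographically least. If no lesson converges, no index is dead, and $g$ is acceptable.

Otherwise, let $k^*$ minimize $(\tau(k),k)$, so that $\tau(k^*)$ is finite. For $l>\tau(k^*)$, we have $\tau_n(l)\ge l>\tau(k^*)$ whenever $n\ge l$. For each of the finitely many other $l\ne k^*$, the pair $(\tau_n(l),l)$ eventually exceeds $(\tau(k^*),k^*)$. Hence $E_n=\{k^*\}$ for almost all $n$.

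The lesson $R_{k^*}$ converges, and by Fact 3 it converges incorrectly. At most one index is dead, so $g$ is acceptable.

*Proof of (c).* Take
$$E_n=\{k\le n:\tau_n(k)\le\tau_n(l)\text{ for all }l\text{ with }k<l\le n\}.$$
If only finitely many lessons converge, then infinitely many fail, and $g$ is acceptable by Facts 2 and 4. Suppose instead that infinitely many converge.

Given $N$, choose $k\ge N$ minimizing $\tau(k)$. This minimum is finite. For $l\ge\tau(k)$ with $l>k$, we have $\tau_n(l)\ge\tau(k)$ whenever $n\ge l$. For each of the finitely many remaining $l>k$, the same inequality holds eventually, because $\tau(l)\ge\tau(k)$. So $k$ is permanent. As $N$ was arbitrary, infinitely many lessons fail by Fact 3.

Next, suppose $R_k$ does not converge. Choose $l>k$ such that $R_l$ does. Eventually $\tau_n(k)>\tau(l)\ge\tau_n(l)$, so $k$ belongs to only finitely many of the sets $E_n$. Consequently, if $j$ is blocked infinitely often, the lesson numbered $t_j(0)$ converges, and its limit must be $j$.

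The distinct indices $i$ and $\mathrm{pad}(i)$ therefore cannot both be blocked infinitely often, since both would be the limit of the same lesson. By Fact 1, one of them, say $j$, satisfies $g_j=t_i$ and $G_j(x)=\Phi_i(x)$ for almost all $x\in\mathrm{Dom}(t_i)$. Thus $g$ is universal and is $b$-related to $t$ for $b(x,s)=s$. $\square$
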